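\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1in]{geometry}

\newcommand{\calT}{{\mathcal T}}
\newcommand{\br}{{\mathbf r}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{\Large\bfseries High-Accuracy Transport Scheduling Through Two Bottlenecks:\\ Independent Departure--Arrival Constraints Are Polynomial,\\ Coupled Ones Are EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational complexity of optimal transport with departure--arrival (DA) constraints in the continuous-time model of Dong, Johansson and Karlsson. The network is a line with a fixed number $n$ of intermediate nodes, unit edge weights and constant capacities. The DA data have piecewise constant densities and a positive minimum travel time. The task is to compare the optimal cost with a threshold, up to a tolerance $\eps$ in cost and capacity, with all numbers written in binary. We separate the two DA regimes unconditionally. (i) For independent constraints the task can be solved in polynomial time, in particular in time polynomial in $\log(1/\eps)$. (ii) For coupled constraints and every $n\ge2$ it is EXPTIME-complete, even with equal capacities, so no deterministic polynomial-time algorithm exists. For $n=1$ the coupled problem lies in PSPACE. On well-scaled coupled instances, time polynomial in the input length and $1/\eps$ suffices. For $n\ge2$, a power of $1/\eps$ is also necessary under the Exponential Time Hypothesis.
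\end{abstract}

\section{Introduction}

Network flow problems that involve time are usually solved on a time grid. The resulting linear program grows with the resolution, so each additional digit of accuracy multiplies its size. Sometimes the grid can be avoided: Ford and Fulkerson~\cite{FF} obtained a maximum flow over time from a single static computation. For any continuous-time scheduling model, it is therefore basic to ask whether the work can be made polynomial in the \emph{number of digits} requested.

Optimal transport (OT) supplies models in which transit times are themselves decisions. A flow-rate bound at a toll was studied in~\cite{SDG} and given a multi-marginal form in~\cite{DSG}. Dong, Johansson and Karlsson~\cite{DJK} extended it to networks with \emph{departure--arrival} (DA) constraints. In their independent regime, only the departure and arrival rates are prescribed. In their coupled regime, a joint law serves as a timetable and says which departures correspond to which arrivals. They develop the two regimes in parallel on line graphs, and treat both by a Sinkhorn iteration with a linear rate for the discretized, regularized problem. Since a line offers no routing decisions, one might expect both continuous-time problems to admit fast, accurate solvers.

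Earlier complexity results do not decide this. Discrete multi-marginal OT is polynomial for costs of bounded treewidth~\cite{AB3}, and graph structure also gives efficient scaling algorithms~\cite{HRCK}, but there the grid is part of the input. The NP-hardness results of Altschuler and Boix-Adser\`a~\cite{AB1,AB2} and the \#P-hardness result of Ta\c{s}kesen et al.~\cite{TSKN} let the dimension or the number of marginals grow. Flows over time are NP-hard with costs~\cite{KW}, several commodities~\cite{HHS} or time-dependent capacities~\cite{BFW}. Those reductions use a choice among routes with prescribed transit times. None of these hardness results excludes a polynomial-time algorithm without an unproved hypothesis.

We show that the two regimes differ sharply. Fix a line with $n$ intermediate nodes, unit weights and constant capacities. Problem~\ref{prob} below asks for a comparison of the optimal cost with a threshold, for piecewise constant DA densities with a positive minimum travel time. It allows a tolerance $\eps$, written in binary, in both cost and capacity.
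\begin{enumerate}
\item[i)] \emph{Independent DA constraints.} For every fixed $n$, the problem is solvable in polynomial time. Whenever the optimal cost is finite, some optimal schedule has crossing rates that are step functions, with a number of steps linear in that of the data (Theorem~\ref{thm:ind}).
\item[ii)] \emph{Coupled DA constraints.} For every fixed $n\ge2$, the problem is EXPTIME-complete, even with equal capacities. There is $c>0$ such that no deterministic algorithm solves it in time $O(2^{N^c})$ on inputs of length $N$. For $n=1$ it lies in PSPACE (Theorems~\ref{thm:hard} and~\ref{thm:final}).
\end{enumerate}
The separation thus occurs on a path with four vertices, and it needs no complexity assumption.

The first result rests on a maximum principle for the headways between successive particles. For the second, we observe that two nodes can force a schedule to couple given measures so that the law of the \emph{sum} fits under a given profile. This task is related to joint mixability~\cite{WW}, whose discrete form is NP-hard~\cite{Haus}. We use a few intervals to produce exponentially long arithmetic progressions, and two progressions with different periods to make the coupling rigid. The rigid couplings carry shift-invariant linear inequalities, and these simulate a computation.

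Several ingredients are borrowed. Encoding computations in periodically specified constraints goes back to Orlin~\cite{Orlin}; see also~\cite{MHRS}. Markov decision processes were used to simulate circuits in~\cite{PT}. Our binary switch resembles the truth-setting component for three-dimensional matching~\cite{GJ}. The interactive proofs of Fortnow and Lund~\cite{FL} keep the required number of digits polynomial.

Section~\ref{sec:setup} states the problem and the tools we cite. Sections~\ref{sec:ind} and~\ref{sec:coupled} treat independent and coupled constraints. Section~\ref{sec:disc} gives the upper bounds for the coupled case and the consequences for numerical methods. Section~\ref{sec:concl} lists what remains open.

\section{Problem setup and background}\label{sec:setup}

\subsection{Problem: scheduling on a line graph}

Fix $n\ge1$, put $\calT=n+1$, and consider the line $v_0,v_1,\dots,v_\calT$. A \emph{plan} is a probability measure $\pi$ on $[0,t_f]^{n+2}$. A point $(t_0,\dots,t_\calT)$ is a particle that crosses $v_\ell$ at time $t_\ell$. The cost is that of~\cite{DJK} with unit weights,
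\[
J(\pi)=\int\sum_{\ell=1}^{\calT}\frac1{t_\ell-t_{\ell-1}}\,d\pi ,
\]
where a term is $+\infty$ if $t_\ell\le t_{\ell-1}$. A plan is \emph{admissible} for $\br=(r_1,\dots,r_n)$ if its $t_\ell$-marginal is at most $r_\ell\,dt$ for $1\le\ell\le n$, and it meets the DA constraint. That constraint has one of two forms.
\begin{enumerate}
\item[i)] \emph{Independent.} The laws of $t_0$ and $t_\calT$ are given, and their densities are step functions. We write $X_0,X_\calT$ for their quantile functions and set $\Delta=\operatorname{ess\,inf}(X_\calT-X_0)$.
\item[ii)] \emph{Coupled.} The law $\mu^{0,\calT}$ of $(t_0,t_\calT)$ is given as a finite mixture of uniform laws on nondegenerate parallelograms. We let $\Delta$ be the minimum of $t_\calT-t_0$ on its support.
\end{enumerate}
In both cases we assume $\Delta>0$. Let $\OPT(\br)$ be the infimum of $J$ over admissible plans.

\begin{problem}[\textbf{\textit{Scheduling to tolerance}}]\label{prob}
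The input consists of the DA data, $t_f$, $\br$, a threshold $K>0$ and a tolerance $\eps\in(0,1)$, all rational and written in binary. Answer ``yes'' if $\OPT(\br)\le K$, and ``no'' if $\OPT((1+\eps)\br)>K+\eps$. Otherwise either answer is allowed.
\end{problem}

We write $N$ for the input length. Computing $\OPT(\br)$ within $\eps/2$ solves Problem~\ref{prob}, so our lower bounds apply to that task too. We assume $r_\ell t_f\ge1$ for all $\ell$, since otherwise ``no'' is a valid answer. An instance is \emph{well scaled} if $t_f$, $K$ and $1/\Delta$ are at most $1/\eps$.

EXPTIME is deterministic time $2^{N^{O(1)}}$. We call Problem~\ref{prob} \emph{EXPTIME-hard} if every language in that class has a polynomial-time reduction that sends members to instances requiring ``yes'' and non-members to instances requiring ``no''. It is \emph{EXPTIME-complete} if it is also solvable in exponential time.

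\subsection{Results from the literature}

\begin{enumerate}
\item[(F1)] Every language in EXPTIME has a public-coin interactive proof with a polynomial-space, exponential-time verifier~\cite{FL}. Explicitly, there are a polynomial $q$ and a Turing machine with choice steps and fair coin steps. On inputs of length $k$, every run uses space at most $q(k)$ and at most $2^{q(k)}$ steps. Choices may depend on all earlier coins. The largest acceptance probability is at least $2/3$ for members and at most $1/3$ for non-members.
\item[(F2)] An existential sentence over the reals with a fixed number of variables can be decided in time polynomial in its length and in the degrees of its rational polynomials~\cite{Ren}.
\item[(F3)] Weak linear optimization takes oracle-polynomial time for a convex body given by an inscribed ball, a circumscribed ball and a weak membership oracle~\cite[Section~4.3]{GLS}. We apply this to epigraphs. A convex function on a rational product of simplices can be minimized to $k$ bits in polynomial time if it can be evaluated to any given number of bits in polynomial time, and its values and Lipschitz constant have known bounds of polynomial bit length.
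\item[(F4)] For bipartite graphs with at most $W$ vertices and integer weights in $[0,W]$, minimum-weight perfect matching has uniform circuits of quasi-polynomial size and polylogarithmic depth~\cite{FGT}. It can therefore be solved in space $(\log W)^{O(1)}$.
\end{enumerate}

\subsection{Removing the singularity of the cost}

For $\tau>0$ define
\[
\phi_\tau(x)=\frac1x\quad(x\ge\tau),\qquad
\phi_\tau(x)=\frac1\tau-\frac{x-\tau}{\tau^2}+\frac{(x-\tau)^2}{\tau^3}\quad(x<\tau).
\]
This function is positive, decreasing, strictly convex and $C^2$ on $\mathbb R$. As $\tau\downarrow0$, it increases to the original edge cost. Let $J_\tau$ be the corresponding cost and $\OPT_\tau$ its infimum over plans admissible for $\br$. Then $\OPT_\tau\le\OPT(\br)$.

\begin{lemma}[\textbf{\textit{Truncation}}]\label{lem:trunc}
Let
\[
\tau=\frac{\Delta}{(n+2)^2}\min\Big\{1,\ \frac{\eps\min_\ell r_\ell}{K+1}\Big\}.
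\]
If $\OPT_\tau<K+\eps$, then $\OPT((1+\eps)\br)<K+\eps$. Hence Problem~\ref{prob} is solved by computing $\OPT_\tau$ within $\eps/3$ and comparing the result with $K+\eps/2$.
\end{lemma}

\begin{proof}
Take an admissible plan with $J_\tau<K+\eps$. In the independent case, replace it by the monotone coupling of its $n+2$ marginals. This does not increase $J_\tau$, because $\phi_\tau$ is convex~\cite[Theorem~2.9]{San}. In both cases we now have $t_\calT-t_0\ge\Delta$ almost surely.

A particle with some step $t_\ell-t_{\ell-1}<\tau$ has truncated cost at least $1/\tau$. Such particles thus have mass at most $(K+1)\tau$. Put $h=\Delta/(n+2)$ and give them the new crossing times $t_\ell=t_0+\ell h+\theta$ for $1\le\ell\le n$, with $\theta$ independent and uniform on $[0,h]$. All their steps are now at least $h$, so their true cost is at most $(n+1)/h\le1/\tau$. They add at most $(K+1)\tau/h\le\eps r_\ell$ to the rate at $v_\ell$. For all other particles, the true and truncated costs agree.
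\end{proof}

\section{Independent DA constraints: structure and polynomial-time solution}\label{sec:ind}

\subsection{Quantile formulation}

A probability measure on $[0,t_f]$ has density at most $r_\ell$ exactly when its quantile function has the form
\[
X_\ell(u)=Z_\ell(u)+u/r_\ell,\qquad Z_\ell \text{ nondecreasing},\qquad 0\le Z_\ell\le t_f-1/r_\ell .
\]
Since monotone couplings are optimal, $\OPT_\tau$ is the infimum of $\int_0^1\sum_\ell\phi_\tau(X_\ell-X_{\ell-1})\,du$ over such $Z=(Z_1,\dots,Z_n)$.

Split $[0,1]$ into consecutive intervals $I_1,\dots,I_m$ on whose interiors both $X_0$ and $X_\calT$ are affine. For one such interval $I$ and vectors $z^-\le z^+$ in $\mathbb R^n$, put
\[
V_I(z^-,z^+)=\inf\Big\{\int_I\sum_{\ell=1}^{\calT}\phi_\tau(X_\ell-X_{\ell-1})\,du\ \Big|\ Z\text{ nondecreasing},\ z^-\le Z\le z^+\Big\}.
\]
Then
\begin{equation}\label{eq:outer}
\OPT_\tau=\inf\Big\{\sum_{j=1}^m V_{I_j}(z^{j-1},z^j)\ \Big|\ 0\le z^0_\ell\le\dots\le z^m_\ell\le t_f-1/r_\ell\text{ for all }\ell\Big\}.
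\end{equation}

\subsection{A bound on the number of switches}

\begin{proposition}[\textbf{\textit{Few affine pieces}}]\label{prop:pieces}
For every $\tau>0$, the infimum defining $V_I$ is unchanged when $Z$ is required to be continuous and piecewise affine with at most $2\cdot3^n$ pieces.
\end{proposition}

\begin{proof}
Take $U$ equally spaced points $u_1<\dots<u_U$, the first and last being the ends of $I$. Extend $X_0$ and $X_\calT$ affinely to those ends. Minimize $\sum_{i,\ell}\phi_\tau(X_{\ell,i}-X_{\ell-1,i})$ over the values $X_{\ell,i}=X_\ell(u_i)$, subject to
\[
z^-_\ell=:Z_{\ell,0}\le Z_{\ell,1}\le\dots\le Z_{\ell,U}\le Z_{\ell,U+1}:=z^+_\ell .
\]
The integrand in $V_I$ has total variation bounded uniformly in $Z$, so its Riemann sums have error $O(1/U)$ uniformly. The linear interpolant of a discrete minimizer is therefore within $O(1/U)$ of the infimum. It suffices to partition $\{1,\dots,U\}$ into at most $3^n$ blocks of consecutive indices on which this minimizer is affine in $i$.

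Let $\Lambda_{\ell,i}\ge0$ be a Lagrange multiplier for $Z_{\ell,i}\le Z_{\ell,i+1}$. Multipliers exist because the constraints are linear. Stationarity reads
\[
\Lambda_{\ell,i}-\Lambda_{\ell,i-1}=\phi_\tau'(X_{\ell+1,i}-X_{\ell,i})-\phi_\tau'(X_{\ell,i}-X_{\ell-1,i}).
\]
Thus $\Lambda_{\ell,i}-\Lambda_{\ell,i-1}$ has the sign of $D_{\ell,i}=X_{\ell+1,i}-2X_{\ell,i}+X_{\ell-1,i}$. Define the headway at step $i$ by $Y_{\ell,i}=X_{\ell,i+1}-X_{\ell,i}$. The capacity constraint is $Y_{\ell,i}\ge h_\ell:=(u_2-u_1)/r_\ell$, and
\begin{equation}\label{eq:DY}
D_{\ell,i+1}-D_{\ell,i}=Y_{\ell+1,i}-2Y_{\ell,i}+Y_{\ell-1,i}.
\end{equation}

On a block $\{a,\dots,b\}$, a node may be marked \emph{affine} if $Y_{\ell,i}$ is constant for $a\le i<b$, or \emph{free} if $D_{\ell,i}=0$ for $a\le i\le b$. Marks remain valid on sub-blocks. Initially only $0$ and $\calT$ are marked, both as affine. We claim that a block with an unmarked node splits into at most three blocks, on each of which one more node can be marked.

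Choose consecutive affine nodes $p<q$ with an unmarked node between them. Let $g_\ell$ interpolate their constant headways affinely in $\ell$. Put $\tilde Y=Y-g$ and $\tilde h=h-g$. By~\eqref{eq:DY}, the second difference of $\tilde Y$ in $\ell$ vanishes at free nodes. In the two cases below, we consider only nodes from $p$ to $q$.

\emph{Case 1: some unmarked node has $\tilde h\ge0$.} Let $\ell$ maximize $\tilde h$ among the unmarked nodes, and fix a step $i$. If the constraint at a node $j$ is slack, then $\Lambda_{j,i}=0$, so $D_{j,i}\le0\le D_{j,i+1}$. By~\eqref{eq:DY}, $\tilde Y_{\cdot,i}$ is convex at $j$. Its maximum is therefore attained at $p$, at $q$, or at an unmarked node with a tight constraint. This maximum is at most $\tilde h_\ell$. Hence $Y_{\ell,i}=h_\ell$ at every step, and we mark $\ell$ as affine.

\emph{Case 2: all unmarked nodes have $\tilde h<0$.} Let $\ell$ minimize $\tilde h$ among them. Then $\tilde Y\ge\tilde h_\ell$ at $p$, at $q$ and at unmarked nodes, and by interpolation also at free nodes. By~\eqref{eq:DY}, $D_{\ell,i+1}\ge D_{\ell,i}$ whenever the constraint at $(\ell,i)$ is tight.

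It follows that the steps with $\Lambda_{\ell,i}=0$ are consecutive. Otherwise there are two such steps $i'$ and $i''\ge i'+2$ with positive multipliers between them. Then $D_{\ell,i'+1}>0>D_{\ell,i''}$, although $D_{\ell,\cdot}$ is nondecreasing from $i'+1$ to $i''$. If there are no such steps, mark $\ell$ as affine. If they are $i_1,\dots,i_2$, mark $\ell$ as affine on $\{a,\dots,i_1\}$ and on $\{i_2+1,\dots,b\}$, and as free on $\{i_1+1,\dots,i_2\}$.

This proves the claim. After $n$ rounds there are at most $3^n$ blocks, and every node is marked on each. Values at free nodes interpolate those at affine nodes, so all coordinates are affine in $i$.
\end{proof}

\subsection{The algorithm}

\begin{theorem}[\textbf{\textit{Independent DA}}]\label{thm:ind}
For every fixed $n$, Problem~\ref{prob} with independent DA constraints is solvable in time polynomial in $N$. Moreover, if $\OPT(\br)<\infty$, some optimal plan has at each intermediate node a crossing rate that is a step function with at most $2\cdot3^nm$ nonzero steps.
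\end{theorem}

\begin{proof}
Take $\tau$ from Lemma~\ref{lem:trunc}. It has polynomial bit length. We first evaluate $V_I$ to $k$ bits at a rational point allowed in~\eqref{eq:outer}.

On each interval $[2^j\tau,2^{j+1}\tau)$, the Taylor series of $1/x$ about the midpoint converges with ratio at most $1/3$. Hence $\phi_\tau$ is approximated within $2^{-k}$ on $[-t_f,t_f]$ by a piecewise polynomial $\tilde\phi$ whose degree and description length are polynomial in $N$ and $k$. Let $\Phi$ be a continuous primitive of $\tilde\phi$. The mean of $\tilde\phi$ along an affine function with end values $x,x'$ is $(\Phi(x')-\Phi(x))/(x'-x)$, or $\tilde\phi(x)$ if $x=x'$. This relation has a quantifier-free description of polynomial length.

Consider the statement that some feasible $Z$ with $2\cdot3^n$ affine pieces has $\tilde\phi$-cost at most a given rational number. Its variables are the breakpoints, the values at the breakpoints, and the mean cost of each edge on each piece. Their number depends only on $n$. By (F2), bisection and Proposition~\ref{prop:pieces}, we obtain $V_I$ within $O(2^{-k})$ in polynomial time.

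The function $V_I$ is convex, being a partial infimum of a convex functional. Clipping $Z$ to new bounds preserves monotonicity, which shows that $V_I$ has Lipschitz constant $2^{N^{O(1)}}$. Its values obey a bound of the same form. The feasible set in~\eqref{eq:outer} is a product of simplices. Thus (F3) computes $\OPT_\tau$ within $\eps/3$ in polynomial time, and Lemma~\ref{lem:trunc} applies.

For the second assertion, let $\tau\downarrow0$. Choose a feasible $Z^\tau$ with at most $2\cdot3^nm$ affine pieces and truncated cost at most $\OPT(\br)+\tau$. Along a subsequence, the breakpoints and the end values of all pieces converge. The almost-everywhere limit is feasible and has no more pieces. By Fatou's lemma, its true cost is at most $\OPT(\br)$. Each affine piece of $X_\ell$ gives one step of its density.
\end{proof}

\section{Coupled DA constraints: exponential-time hardness}\label{sec:coupled}

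The reduction passes from programs to linear inequalities, then to laws of sums, and finally to timetables. At each stage, the gap between positive and negative instances remains polynomially related to the numerical size of the data.

\subsection{From programs to shift systems}

A \emph{program} has a memory of $d\ge1$ bits, viewed as an integer $t\in\{0,\dots,2^d-1\}$ and initially zero. It has finitely many lines, of the following kinds. An \emph{accepting} or \emph{rejecting} line halts. A \emph{choice} line lets a controller select one of two successors. A \emph{coin} line selects one of two successors uniformly at random. A \emph{bit} line reads a specified bit $i$. Depending on its value $w\in\{0,1\}$, it overwrites that bit and moves to a line $q_w$. We write $s_w\in\{0,\pm2^i\}$ for the resulting change in $t$. The \emph{value} of the program is its largest acceptance probability from the initial line $q_*$.

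\begin{definition}[\textbf{\textit{Shift system}}]
A shift system with horizon $H\ge2$ has unknown functions $y_j:\{0,\dots,H-1\}\to[0,1]$. Write $y^+=y$ and $y^-=1-y$. The $k$-th constraint has the form
\begin{equation}\label{eq:shift}
\sum_{(j,e,s)\in C_k}y_j^{e}(t+s)\le\kappa_k\qquad\text{for all }t\in I_k .
\end{equation}
Here $C_k$ is a list of one to four \emph{terms}, with $e\in\{+,-\}$ and $s\in\mathbb Z$, and $\kappa_k\in[0,4]$ is rational. The set $I_k$ is a nonempty integer interval on which $t$ and all the $t+s$ lie in $\{0,\dots,H-1\}$. We write $M$ for the total number of terms. The \emph{violation} of an assignment is the largest amount by which an inequality in~\eqref{eq:shift} fails.
\end{definition}

Numbers are written in binary, so a short system can contain exponentially many inequalities.

\begin{lemma}[\textbf{\textit{Simulation}}]\label{lem:sim}
Suppose every run of a program executes at most $T$ lines. One can compute in polynomial time a shift system with $H=2^d$ such that:
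\begin{enumerate}
\item[a)] if the value is at most $1/2$, the system has a solution;
\item[b)] if the value is at least $2/3$, every assignment has violation at least $1/(12TH)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use an unknown $V_q$ for each line $q$, and an unknown $W_{i,w}$ for each bit $0\le i<d$ and each $w\in\{0,1\}$. Impose
\begin{align*}
&W^-_{i,w}(t)\le0&&\text{for }w2^i\le t<(w+1)2^i,\\
&W_{i,w}(t)+W^-_{i,w}(t+2^{i+1})\le1,\\
&V_q^-(t)\le0&&\text{for an accepting line},\\
&V_{q'}(t)+V_q^-(t)\le1&&\text{for each successor $q'$ of a choice line},\\
&V_{q'}(t)+V_{q''}(t)+V_q^-(t)+V_q^-(t)\le2&&\text{for a coin line with successors $q',q''$},\\
&W_{i,w}(t)+V_{q_w}(t+s_w)+V_q^-(t)\le2&&\text{for a line reading bit $i$, and $w=0,1$},\\
&V_{q_*}(0)\le1/2 .
\end{align*}
Where no range is stated, $t$ runs over all values for which the terms are defined. Constraints with an empty range are omitted.

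Let $p_q(t)$ be the supremum of the acceptance probability from line $q$ with memory $t$. For a), take $V_q=p_q$, and let $W_{i,w}$ be the indicator that bit $i$ equals $w$.

For b), suppose the violation is $\delta$. The first two families give $W_{i,w}(t)\ge1-H\delta$ whenever bit $i$ of $t$ equals $w$. Consequently, $V_q(t)$ is at least the maximum, the mean or the single value of $V$ at its successors, as appropriate, minus $(H+1)\delta$. Backward induction over reachable configurations gives $V_{q_*}(0)\ge p_{q_*}(0)-T(H+1)\delta$. Hence $1/6\le(T(H+1)+1)\delta\le2TH\delta$.
\end{proof}

\subsection{From shift systems to laws of sums}

\begin{definition}[\textbf{\textit{Sum packing}}]
An instance consists of finitely many pairs $(\alpha_c,\beta_c)$ of measures on $\mathbb R$ and a compactly supported step function $\gamma\ge0$, also regarded as a measure. Each $\alpha_c$ and $\beta_c$ is a finite sum of atoms and constant densities on bounded intervals, and the two have equal mass. All data are rational. Given a coupling of each pair, the \emph{load} $\nu$ is the sum of their images under $(a,b)\mapsto a+b$. The \emph{overload} is the supremum of $\nu(I)-\gamma(I)$ over intervals $I$, including single points.
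\end{definition}

\begin{lemma}[\textbf{\textit{Rigid couplings}}]\label{lem:pack}
From a shift system one can compute in polynomial time a sum-packing instance with $5M$ pairs, whose positions, masses and densities are bounded by a polynomial in $M$ and $H$, such that:
\begin{enumerate}
\item[a)] if the system has a solution, some couplings have $\nu\le\gamma$;
\item[b)] couplings with overload at most $\delta$ yield an assignment with violation at most $117MH\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Combs.} A \emph{comb} of period $Q$ is a half-open interval of length $QH$. Its \emph{teeth} are the initial subintervals of length $1/2$ of its $H$ periods, and the remainder is its \emph{gap}. Under density $2$, each tooth has mass $1$ and the gap has mass $(2Q-1)H$.

Put $P=3H$ and $G=4PH$. We use the combs
\[
A=[0,PH),\qquad B=[-(P-1)(H-1),\,P-1),
\]
of periods $P$ and $P-1$. For $0\le t<H$, their teeth with index $t$ are $Pt+[0,\frac12)$ and $-(P-1)t+[0,\frac12)$. Thus
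\begin{equation}\label{eq:teeth}
(\text{tooth $t$ of }A)+(\text{tooth $t'$ of }B)\subset P(t-t')+t'+[0,1).
\end{equation}

\emph{Switches.} Discard unknowns that never occur, so that unknowns and constraints have indices in $\{1,\dots,M\}$. Number the terms $o=1,\dots,M$ by increasing index of their unknown. For each unknown, list its negative terms before its positive terms. If term $o$ is $(j,e,s)\in C_k$, set
\[
\xi_o=2(o+j)G,\qquad \zeta_o=-5kG+eG-s,\qquad b_o=40MoG,\qquad a_o=b_o+20MG .
\]
Its \emph{switch} is the pair
\begin{align*}
\alpha_o&=2\cdot\one_{\xi_o+A}+2\cdot\one_{\zeta_o+A}+2(2P-3)H\,\delta_{a_o},\\
\beta_o&=2\cdot\one_{G+B}+2\cdot\one_{-G+B}+2(2P-1)H\,\delta_{b_o}.
\end{align*}
The mass of each atom equals the total gap mass on the other side. In particular, the two measures have equal mass.

Define $\gamma$ as follows.
\begin{itemize}
\item On each interval $\xi_o\pm G+[0,H)$, let $\gamma=1$. Two terms share such an interval exactly when they are consecutive terms of the same unknown.
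\item On $-5kG+[t,t+1)$ with $t\in I_k$, let $\gamma=\kappa_k$. On the rest of $-5kG+[-H,2H)$, let $\gamma=4$.
\item On $(-5k\pm2)G+[-H,2H)$, let $\gamma=4$.
\end{itemize}

\emph{Filters.} Mass paired between a comb and an atom lands in one of the four combs
\[
\xi_o+b_o+A,\qquad \zeta_o+b_o+A,\qquad a_o+G+B,\qquad a_o-G+B .
\]
Let $F$ be one of these, of period $Q$. Let $F'$ be its first $H-1$ periods and $F''$ its leftmost tooth. On $F$ set
\[
\gamma=2+2H\cdot\one_{F'}-2H\cdot\one_{F''}.
\]
Add a \emph{filter} pair with $\alpha=2H\cdot\one_{F'}$, whose $\beta$ has mass $H(H-1)/2$ at $Q$ and the remaining mass at $0$. Shifts by $0$ and $Q$ send teeth to teeth. Under any coupling, the filter therefore places mass $H(H-1)$ on the teeth of $F$. This is exactly their total capacity.

Set $\gamma=0$ elsewhere. Each interval on which $\gamma$ was specified lies within distance less than $G/2$ of its own multiple of $G$. These multiples are distinct, apart from the sharing noted above. This completes the instance.

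\emph{Proof of a).} In each switch, pair the gaps with the opposite atom. Let $y_j$ be the unknown of the term. For both signs $e'$, pair
\[
\text{tooth $t$ of }\xi_o+A\text{ with tooth $t$ of }e'G+B,\qquad
\text{tooth $t$ of }\zeta_o+A\text{ with tooth $t$ of }{-e'}G+B,
\]
each with mass $y_j^{e'}(t)$. Match equal offsets within the teeth, so that each sum is uniform on a unit interval. Every tooth is used with total mass $1$.

The intervals $\xi_o\pm G+[0,H)$ receive density at most $y_j^++y_j^-=1$. For $t\in I_k$, the interval $-5kG+[t,t+1)$ receives the left side of~\eqref{eq:shift}. All other sums of teeth land where $\gamma=4$, and at most four terms contribute there.

The switches place density $2$ on the gap of each $F$. In its filter, leave the gap unshifted. Number the teeth from left to right by $i=0,\dots,H-1$, and move mass $H-1-i$ uniformly from tooth $i$ to tooth $i+1$, for $i\le H-2$. This moves mass $H(H-1)/2$ in total and makes the load on $F$ equal to $\gamma$.

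\emph{Proof of b).} Fix a switch. Because of the filters, at most $2H\delta$ of the tooth mass on either side is paired with the opposite atom. At most $\delta$ is paired between the two atoms, since $\gamma$ has no atoms. Each atom has the same mass as the opposite gaps, so all but $(2H+1)\delta$ of the gap mass on either side is paired with the opposite atom. Hence all but $(4H+1)\delta$ of the tooth mass on either side is paired with teeth.

Now use~\eqref{eq:teeth}, $P=3H$ and $|s|<H$. For each of the four pairs of combs, teeth with different indices have their sum in
\[
zG+(-G/2,-H)\quad\text{or}\quad zG+[2H,G/2),
\]
where $zG$ is the multiple of $G$ belonging to that pair. On these intervals $\gamma=0$, so such pairings have mass at most $8\delta$. Thus all but $\delta_1:=9H\delta$ of the tooth mass on either side is paired with teeth of the same index.

Let $g_{\xi,\pm}(t)$ and $g_{\zeta,\pm}(t)$ be the masses that tooth $t$ of $\xi_o+A$ and of $\zeta_o+A$ share with tooth $t$ of $\pm G+B$. They form a $2\times2$ matrix whose row and column sums lie in $[1-\delta_1,1]$. Set $\hat y_o=g_{\xi,+}$. Then, for both signs $e'$,
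\[
g_{\xi,e'}\ge \hat y_o^{\,e'}-\delta_1,\qquad g_{\zeta,-e'}\ge \hat y_o^{\,e'}-\delta_1 .
\]
The overload bound on unit intervals now gives $\hat y_o\le\hat y_{o+1}+2\delta_1$ for consecutive terms of one unknown. It also shows that~\eqref{eq:shift} holds up to $5\delta_1$ when each term uses its own function $\hat y_o$.

Finally, let $y_j$ be the pointwise maximum of $\hat y_o$ over the negative terms of unknown $j$, or zero if there are none. For a negative term, $y_j^-\le\hat y_o^-$. For a positive term, $y_j\le\hat y_o+2M\delta_1$, because the negative terms come first. The violation is at most $(8M+5)\delta_1\le117MH\delta$.
\end{proof}

\subsection{From laws of sums to timetables}

We now realize sum packing on the line. Slow particles carry the couplings. Fast particles, which have almost no freedom, occupy the capacity that we wish to remove.

\begin{proposition}[\textbf{\textit{Realization on a line}}]\label{prop:line}
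Fix $n\ge2$. Take a sum-packing instance and an integer $S\ge2$ that bounds its number of pairs, total mass and densities, with all supports in $[-S,S]$. In time polynomial in their binary length, one can compute a well-scaled coupled instance of Problem~\ref{prob} with equal capacities, finite $\OPT(\br)$ and $\eps\ge S^{-O(1)}$, such that:
\begin{enumerate}
\item[a)] if some couplings have $\nu\le\gamma$, then $\OPT(\br)\le K$;
\item[b)] if all couplings have overload at least $1/S$, then $\OPT((1+\eps)\br)>K+\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $O^*(x)$ for a quantity bounded in absolute value by $CS^Cx$, with $C$ depending only on $n$. Let $\lambda=S^{-8j}$, where $j$ is a sufficiently large integer depending only on $n$. Set
\[
R=\lambda^{-1},\qquad r=\lambda^{-2},\qquad L=\lambda^{-4},\qquad t_f=(n+3)L,\qquad \eps=\lambda^{17}.
\]
All nodes have capacity $r$. We build a DA measure of total mass $\mathfrak m\in[1,5\lambda^{-3}]$. At the end, we divide this measure, $r$ and $K$ by $\mathfrak m$. Until then, the cost tolerance is $\mathfrak m\eps$. We use local times $x_\ell=t_\ell-(\ell+1)L$.

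\emph{Slow particles.} Number the pairs $c=1,2,\dots$ and put $m_c=8Sc$. For $a$ distributed as $\alpha_c$, introduce a particle with label $(c,a)$ and nominal endpoints
\begin{equation}\label{eq:ends}
x_\calT=(n-1)(a-m_c),\qquad nx_0+x_\calT=(n+1)m_c .
\end{equation}

\emph{Fast particles.} Obtain $\tilde\beta_c$ from $\beta_c$ by spreading each atom uniformly over an interval of length $\lambda$ to its right. Let $\rho_1$ be the sum of the $\tilde\beta_c$, translated by $m_c$. Let $\rho_2$ be the image of $\gamma$ under $z\mapsto\frac{n-1}nz$. Both have step densities at most $r$ and support in $[-R,R]$. For $\ell=1,2$, introduce particles labelled by $x\in[-R,R]$, with density $r-\rho_\ell(x)$ and nominal DA pair
\[
\big((\ell+1)L+x-\ell\lambda^3,\ \ (\ell+1)L+x+(\calT-\ell)\lambda^3\big).
\]

So far, the DA measure consists of atoms and uniform measures on segments along which $t_0$ varies. Delay every arrival by an independent uniform amount in $[0,\lambda^{24}]$. For atoms, also advance the departure by such an amount. The result is a finite sum of uniform measures on nondegenerate parallelograms. By disintegration, we may keep the labels attached to the particles in any plan.

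\emph{Expansion of the cost.} For $u>-L$,
\[
\frac1{L+u}=\frac1L-\frac u{L^2}+\frac{\psi(u)}{L^3},\qquad \psi(u)=\frac{u^2}{1+u/L}.
\]
For a slow particle, let $\Psi=\sum_\ell\psi(x_\ell-x_{\ell-1})$, computed with its actual endpoints. The constant and linear terms telescope, so their integral is fixed by the DA measure. Let $J_0$ be that integral plus $(n+1)\lambda^{-3}$ times the fast mass. By convexity, a fast particle costs at least $(n+1)\lambda^{-3}-2\lambda^{18}$. Every plan of finite cost therefore satisfies
\begin{equation}\label{eq:lower}
J\ge J_0-8\lambda^{15}+L^{-3}\int\Psi .
\end{equation}
Here and below, unmarked integrals are over the slow particles.

Let $E=\sum_\ell(x_\ell-x_{\ell-1})^2$, computed with the nominal endpoints. Call a slow particle \emph{near} if $|x_\ell|\le R$ for $1\le\ell\le n$, and \emph{far} otherwise. A far particle has a step with $|x_\ell-x_{\ell-1}|\ge R/(2n)$. Since $R^3/L=\lambda$,
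\begin{equation}\label{eq:near}
\Psi=E+O^*(\lambda)\ \text{ for near particles},\qquad \Psi\ge \frac{R^2}{8n^2}\ \text{ for far particles}.
\end{equation}
Completing squares successively, with $k_\ell=\calT-\ell$, gives
\[
E=\frac{(x_\calT-x_0)^2}{n+1}+\sum_{\ell=1}^n\frac{k_\ell+1}{k_\ell}\Big(x_\ell-\frac{k_\ell x_{\ell-1}+x_\calT}{k_\ell+1}\Big)^2 .
\]
Put $b=x_1-m_c$ and $z=\frac n{n-1}x_2$. By~\eqref{eq:ends}, this becomes
\begin{equation}\label{eq:squares}
E=\frac{(x_\calT-x_0)^2}{n+1}+\frac{n+1}n\,b^2+\frac{n-1}n\,(z-a-b)^2+(\text{the squares with }\ell\ge3).
\end{equation}
Define the rational numbers
\[
E_0=\int\frac{(x_\calT-x_0)^2}{n+1}+\frac{n+1}n\sum_c\int b^2\,d\beta_c=O^*(1),
\qquad K=J_0+L^{-3}(E_0+\lambda^{1/2}).
\]
The instance is computable in polynomial time, and it is well scaled after normalization. Its optimal cost is finite. Indeed, the fast particles can use their nominal, equally spaced crossing times, while the slow particles cross each node at a local time uniform on $[2R,3R]$.

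\emph{Proof of a).} Give the fast particles those same crossing times. Each costs at most $(n+1)\lambda^{-3}$. For a slow particle, draw $b'$ from the coupling of its pair, given $a$. Choose $b=b'$, spreading atoms as in $\tilde\beta_c$, and choose $z=a+b'$. For $\ell\ge3$, successively choose $x_\ell$ to make its square vanish and then add an independent uniform variable on $[0,\lambda]$.

The slow rates at $v_1$ and $v_2$ are at most $\rho_1$ and $\rho_2$. At later nodes they are at most $S/\lambda\le r$. The fast family $\ell$ crosses all nodes at times close to $(\ell+1)L$, and it meets other traffic only at $v_\ell$. The plan is therefore admissible. By~\eqref{eq:near} and~\eqref{eq:squares}, its cost is at most $J_0+L^{-3}(E_0+O^*(\lambda))\le K$.

\emph{Proof of b).} Suppose that $\OPT((1+\eps)\br)\le K+\mathfrak m\eps$. Take a plan admissible for $(1+\eps)\br$ with cost at most $K+2\mathfrak m\eps$. By~\eqref{eq:lower},
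\begin{equation}\label{eq:budget}
\int\Psi\le E_0+2\lambda^{1/2}.
\end{equation}
In particular, the far particles have mass $O^*(\lambda^2)$.

Let $\sigma^\ell$ be the distribution of $x_\ell$ over the slow particles. A fast particle of family $\ell$ crosses $v_\ell$ at a local time within $(n+2)\lambda^3$ of its label. In an interval $I\subset[-R,R]$, fast particles thus use capacity at least $r|I|-\rho_\ell(I)-O^*(\lambda)$. The extra capacity is at most $2\eps rR\le\lambda$. Including the far mass, we obtain
\begin{equation}\label{eq:interval}
\sigma^\ell(I)\le\rho_\ell(I)+O^*(\lambda)\qquad\text{for every interval $I$ and $\ell=1,2$}.
\end{equation}
The measures $\sigma^1$ and $\rho_1$ have equal mass. Applying~\eqref{eq:interval} to complementary half-lines shows that their distribution functions differ uniformly by $O^*(\lambda)$.

Let $f(x)=\min\{4S^2,\min_c(x-m_c)^2\}$. Its total variation is $O^*(1)$, so
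\begin{equation}\label{eq:f}
\int f\,d\sigma^1=\int f\,d\rho_1+O^*(\lambda)=\sum_c\int b^2\,d\beta_c+O^*(\lambda).
\end{equation}
Also $b^2\ge f(x_1)+\one_{|b|>3S}$. By~\eqref{eq:near} and~\eqref{eq:squares}, every near particle satisfies
\[
\Psi\ge\frac{(x_\calT-x_0)^2}{n+1}+\frac{n+1}nf(x_1)+\one_{|b|>3S}+\frac12\min\{1,(z-a-b)^2\}-O^*(\lambda).
\]
Far particles satisfy this too, since the right side is $O^*(1)$. Integrating and using~\eqref{eq:budget} and~\eqref{eq:f} gives
\begin{equation}\label{eq:small}
\int\Big(\one_{|b|>3S}+\min\{1,(z-a-b)^2\}\Big)=O^*(\lambda^{1/2}).
\end{equation}

It remains to extract exact couplings. The intervals $m_c+[-3S,3S]$ are disjoint. By~\eqref{eq:small}, all but $O^*(\lambda^{1/2})$ of the slow mass crosses $v_1$ in the interval of its own pair. Let $\bar b$ be $b$ clipped to $[-3S,3S]$. Within pair $c$, the distribution function of $\bar b$ is then within $O^*(\lambda^{1/2})$ of that of $\tilde\beta_c$. Hence its $1$-Wasserstein distance to $\beta_c$ is $O^*(\lambda^{1/2})$. By the gluing lemma, there is a variable $b'$, distributed exactly as $\beta_c$ within pair $c$, with $\int|\bar b-b'|=O^*(\lambda^{1/2})$.

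The laws of $(a,b')$ are couplings of the given pairs. By~\eqref{eq:small} and Markov's inequality, $|z-a-b'|\le2\lambda^{1/8}$ outside a set of mass $O^*(\lambda^{1/4})$. Now use~\eqref{eq:interval} for $\ell=2$ and the bound $\gamma\le S$. The load of these couplings satisfies
\[
\nu(I)\le\gamma(I)+O^*(\lambda^{1/8})\qquad\text{for every interval }I.
\]
For $j$ large enough, the overload is less than $1/S$. This is a contradiction.
\end{proof}

\begin{theorem}[\textbf{\textit{Hardness of coupled DA}}]\label{thm:hard}
For every fixed $n\ge2$, Problem~\ref{prob} with coupled DA constraints is EXPTIME-hard, even for well-scaled instances with equal capacities and finite optimal cost.
\end{theorem}

\begin{proof}
Let $\mathcal L$ be in EXPTIME, and apply (F1) to its complement. On a given word, the resulting machine can be written in polynomial time as a program. The memory holds the work tape, and the line records the state and the head positions. The numbers of bits and lines are polynomial, and $T$ is at most exponential. The value is at most $1/3$ for words in $\mathcal L$ and at least $2/3$ for other words.

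Apply Lemmas~\ref{lem:sim} and~\ref{lem:pack}. In the first case, some couplings satisfy $\nu\le\gamma$. In the second, all couplings have overload at least $1/(1404MTH^2)$. Now apply Proposition~\ref{prop:line} with $S=(MHT)^{O(1)}$, a number of polynomial bit length.
\end{proof}

\section{Discretization and the limits of numerical methods}\label{sec:disc}

\subsection{Upper bounds from a time grid}

\begin{proposition}[\textbf{\textit{Discretization}}]\label{prop:upper}
For fixed $n$, Problem~\ref{prob} with coupled DA constraints is solvable in time polynomial in $N$, $1/\eps$, $K$, $t_f$ and $1/\Delta$. For $n=1$, it is solvable in space polynomial in $N$.
\end{proposition}

\begin{proof}
Take $\tau$ from Lemma~\ref{lem:trunc} and divide $[0,t_f]$ into cells of equal length $h$. Consider nonnegative arrays indexed by $(n+2)$-tuples of cells. Require the $(0,\calT)$-marginal to equal the cell masses of $\mu^{0,\calT}$, which are rational and computable in polynomial time. Require each entry of the $\ell$-th marginal to be at most $r_\ell h$. Evaluate the truncated cost at the left endpoints of the cells.

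Every admissible plan gives such an array. Conversely, an array gives an admissible plan: draw $(t_0,t_\calT)$ from $\mu^{0,\calT}$ conditioned on its pair of cells, and draw the crossing times uniformly in theirs. The value of this linear program is therefore within $2(n+1)h\operatorname{Lip}(\phi_\tau|_{[-t_f,t_f]})$ of $\OPT_\tau$. Since $1/r_\ell\le t_f$, a number of cells polynomial in the stated parameters makes this error at most $\eps/9$. Lemma~\ref{lem:trunc} gives the first assertion.

For $n=1$, the program is a transportation problem from pairs of cells to cells, with all routes available. Take an integer $W$ with $Wr_1h\in\mathbb Z$, and round the supplies down to multiples of $1/W$. The discarded mass can always be placed in unused capacity, so some $W=2^{N^{O(1)}}$ makes the change in value at most $\eps/9$. Round the costs to multiples of $\eps/9$. Split supplies and capacities into units of size $1/W$, and balance them with zero-cost dummy supplies. This is a minimum-weight bipartite perfect matching problem. Its number of vertices and its rescaled integer weights are $2^{N^{O(1)}}$, and each weight is computable in polynomial space. Apply (F4), recomputing the weights when they are needed.
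\end{proof}

\subsection{Lower bounds for deterministic solvers}

The Exponential Time Hypothesis (ETH)~\cite{IP} asserts that, for some $s>0$, satisfiability of 3-CNF formulas with $k$ variables cannot be decided in time $O(2^{sk})$.

\begin{theorem}[\textbf{\textit{Complexity of coupled DA}}]\label{thm:final}
Consider Problem~\ref{prob} with coupled DA constraints and fixed $n$.
\begin{enumerate}
\item[a)] For $n\ge2$, it is EXPTIME-complete. There is $c>0$ such that no deterministic algorithm solves it in time $O(2^{N^c})$.
\item[b)] For $n=1$, it lies in PSPACE. It is therefore not EXPTIME-hard unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.
\item[c)] Well-scaled instances are solvable in time $(N/\eps)^{O(1)}$. For $n\ge2$, ETH implies that for some $c>0$ they cannot be solved deterministically in time $N^{O(1)}\eps^{-c}$.
\end{enumerate}
\end{theorem}

\begin{proof}
All parameters in Proposition~\ref{prop:upper} are at most $2^{N^{O(1)}}$. That proposition gives all the upper bounds, and Theorem~\ref{thm:hard} gives completeness.

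By the time hierarchy theorem~\cite{HS}, some language in EXPTIME cannot be decided in time $O(2^k)$ on words of length $k$. Its reduction has $N\le k^p$ for some $p$ and all large $k$. Taking $c=1/(2p)$ proves a).

For c), associate with a 3-CNF formula in $k$ variables the program that chooses $k$ bits and checks the clauses. Its value is $1$ if the formula is satisfiable and $0$ otherwise. Here $H=2^k$, while $M$ and $T$ are polynomial in $k$. The reductions of Section~\ref{sec:coupled} give a well-scaled instance with $N=k^{O(1)}$ and $\eps\ge2^{-Ck}$, where $C$ depends only on $n$. An algorithm with $c<s/C$ would contradict ETH.
\end{proof}

\begin{remark}[\textbf{\textit{Linear convergence}}]
Theorem~\ref{thm:final} does not conflict with a linear rate for Sinkhorn iterations at a fixed grid and regularization, as considered in~\cite{DJK}. It bounds the total work needed to approach the continuous-time optimum. For coupled data and $n\ge2$, no deterministic combination of adaptive grids, decreasing regularization or other solvers can make that work polynomial in the length of the data and the number of correct digits on all inputs.
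\end{remark}

\section{Conclusion}\label{sec:concl}

On a fixed line with unit weights, constant capacities and at least two intermediate nodes, the two DA regimes have provably different complexity at high accuracy. Prescribed departure and arrival rates allow an optimal schedule with few switches and a polynomial-time algorithm. A prescribed timetable can encode an arbitrary exponential-time computation.

These are worst-case results, and the hard instances use exponentially small tolerances. They leave room for efficient methods at moderate accuracy. We have not determined whether the independent problem remains polynomial when $n$ is part of the input, since both our bound on the switches and our use of (F2) depend on $n$ at least exponentially. For the coupled problem with one node, we prove only membership in PSPACE.

\end{document}
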